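\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Chunks Does Super-Scalability Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the bottleneck of a peer-to-peer network lies in the links between peers, the fluid model of Baccelli, Mathieu, Norros and Varloot predicts a download time that decreases like the inverse square root of the load. We determine, up to logarithmic factors, how many chunks this requires. The setting is a full mesh with one permanent seeder, exponential transfer times, and link rates given by a fixed positive Lipschitz function of distance. Peers leave on completion, and a link never idles when it has a useful chunk.

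Let $N_f\to\infty$ be the fluid population and $K$ the number of chunks. If $K=o(\sqrt{N_f}/\ln^2N_f)$, then under every chunk selection policy, even with linear coding, the long-run mean download time exceeds the fluid value by a factor $\Omega(N_f/K)$. If $\sqrt{N_f}\ln^4N_f\le K\le N_f/\ln^8N_f$, a simple uncoded policy loses at most a constant factor, and at most a factor $1+o(1)$ when all links have the same rate. The number of chunks needed thus grows like the fourth root of the load.
\end{abstract}

\section{Introduction}

In the classical analysis of Peer-to-Peer (P2P) file sharing, each peer brings a fixed upload capacity, and the download time does not depend on the load. Baccelli, Mathieu, Norros and Varloot~\cite{bmnv} observed that more is possible when each \emph{pair} of peers has its own bandwidth. Capacity then grows like the square of the population. At arrival rate $\lambda$, their fluid model has a population $N_f$ of order $\sqrt\lambda$ and a latency $W_f$ of order $1/\sqrt\lambda$. They called this \emph{super-scalability}.

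A link is only useful if one end has a chunk that the other lacks. In~\cite{bmnv}, this is handled by an efficiency factor, computed under the assumption that the peers' collections are independent and uniform. When a peer can combine the rates of all its neighbors (the many-to-one model), the factor depends only on the number $K$ of chunks, so a fixed $K$ would do at every load. We drop the assumption and ask how small $K$ can be under the best policy.

\subsection{Contributions}

Our results concern long-run averages in a Markov version of the many-to-one model. All peers are in range of one another and of one permanent seeder. Rates are a fixed positive Lipschitz function of distance, peers leave on completion, and policies are work-conserving.

{\bf A lower bound for all policies.} If $K=o(\sqrt{N_f}/\ln^2N_f)$, the mean latency is asymptotically at least the time needed to send one chunk over the fastest link (Theorem~\ref{thm:low}). The swarm then falls short of the fluid prediction by a factor $\Omega(N_f/K)$. This covers rarest first, centralized schedulers and linear network coding.

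{\bf A matching construction.} Label the arriving peers with chunks in cyclic order, and let each peer fetch and offer its own label first. For $\sqrt{N_f}\ln^4N_f\le K\le N_f/\ln^8N_f$, the latency is $O(W_f)$. It is at most $(1+o(1))W_f$ when the rates are constant or form a positive definite kernel (Theorem~\ref{thm:up}). No independence between collections is assumed.

{\bf A fourth-root law.} In this model, the least number of chunks that allows a latency of order $W_f$ is therefore $N_f^{1/2+o(1)}=\lambda^{1/4+o(1)}$. The transition is abrupt: a polylogarithmic increase of $K$ divides the best latency by more than $\sqrt{N_f}$.

\subsection{Related Work}

{\bf Link-limited models.} Super-scalability was introduced in~\cite{bmn11,bmnv}, and the stationary regime of the chunkless model in Euclidean space was constructed in~\cite{bmn17}. We know of no earlier bound on the number of chunks it requires.

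{\bf Missing chunks.} The missing piece syndrome~\cite{mr} has been studied in access-limited models. Hajek and Zhu~\cite{hz} proved that every work-conserving policy is unstable when peers arrive faster than the seeder uploads chunks, and that coding does not help; see also~\cite{nre} and the throughput models of~\cite{slmt}. Stability is restored if peers stay after completion~\cite{zh} or decline some useful transfers~\cite{oan,bw,rps}. Chunk availability among the peers is estimated in~\cite{men}. Our model is stable for all parameters, and the question is which of two long-lived regimes dominates the time average.

{\bf Methods.} Section~\ref{sec:trap} takes from~\cite{hz} the division of peers into a one-club, young peers and holders of the rare chunk, and the comparison with an infinite-server queue. The treatment of coding by subspaces also follows~\cite{hz}. Comparing the costs of rare transitions is standard in metastability~\cite{fw}. Our labels recall the initial coupons of~\cite{mv}, but they are fetched from the swarm instead of being supplied by a server. Combining push and pull is familiar from gossip protocols~\cite{shm}.

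\section{Chunk Threshold Toy Example}

This section is heuristic and is not used in the proofs. Suppose that every link carries one file per unit of time and that peers arrive at rate $N_f^2$.

In the \emph{healthy} regime almost all links are useful and there are about $N_f$ peers. In the \emph{one-club} regime almost all peers lack the same single chunk. Each waits a time $1/K$ for the seeder, so there are about $N_f^2/K$ of them.

A healthy swarm can lose a chunk if nobody arrives for about one download time. This has probability roughly $e^{-N_f}$. Conversely, a newcomer who gets the rare chunk early releases about $K$ club members before leaving. Dissolving the club takes about $N_f^2/K^2$ such lucky newcomers, which has probability roughly $e^{-N_f^2/K^2}$. The two exponents balance at
\[
K\approx\sqrt{N_f}.
\]
The main difficulty is to show that no policy can do much better during a pause in the arrivals, for instance by making the last peers useless to one another so that they stay longer.

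\section{Network Limited P2P Systems with Chunks}

{\bf Spatial domain.} The domain $D$ is a flat two-dimensional torus of unit area. It contains one permanent seeder, which has the whole file.

{\bf Arrivals.} Leechers arrive with no data, at uniform positions, according to a Poisson process of rate $\lambda$. There is no leecher at time $0$.

{\bf Data rate.} Peers $p,q$ at distance $d$ have rate $f_{pq}=f(d)$ in each direction. The function $f$ is fixed and Lipschitz, with maximum $U$ and minimum $\phi U>0$. Examples from~\cite{bmnv} are the constant rate, TCP with a per-flow limit and TCP with an offset, when the range covers $D$.

{\bf Chunks.} The file has size $F$ and consists of $K\ge2$ chunks. Leecher $p$ has a \emph{collection} $A_p$ and lacks $r_p=K-|A_p|$ chunks. It leaves when $r_p=0$. Each link $q\to p$ \emph{rings} according to an independent Poisson process of rate $Kf_{pq}/F$. We call $q$ \emph{useful} to $p$ if $A_q\not\subseteq A_p$.

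{\bf Policies.} When a useful link rings, $p$ receives one chunk of $A_q\setminus A_p$. We call this a \emph{step} of $p$. A \emph{policy} chooses the chunk. It may use the parameters, the whole past and randomization, but it may not skip the transfer.

{\bf Latency.} Let $N_t$ be the number of leechers. Following Little's law, let $\underline W$ and $\overline W$ be the lower and upper limits of $(\lambda T)^{-1}\int_0^T\E N_t\,dt$ as $T\to\infty$. The fluid values of~\cite{bmnv} are
\[
W_f=\sqrt{\frac F{\lambda\gamma}},\quad N_f=\lambda W_f,\quad \gamma=\int_Df(d(0,x))\,dx .
\]

{\bf Conventions.} In the proofs we choose units so that $F=U=1$, and we use the notation of Table~\ref{tab}. Note that $n\le N_f\le n/\sqrt\phi$. Limits are taken as $n\to\infty$ with $K\le n$, and w.h.p.\ means with probability $1-o(1)$. Constants may depend on $D$ and $f$, but not on $K$ or on the policy.

\begin{table}
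\centering
\caption{Notation for the Proofs}\label{tab}
\begin{tabular}{|l|l|}
\hline
Name & Description\\ \hline\hline
$\rho=\lambda F/U$ & Arrival rate in the chosen units\\ \hline
$n=\sqrt\rho$, $\ell=\ln n$ & Scale of the fluid population, and its logarithm\\ \hline
$m_*=\rho/K$ & Scale of the one-club\\ \hline
Class & All leechers with a given collection\\ \hline
One-club & A class with $r=1$\\ \hline
Holder of a chunk & A leecher that has it\\ \hline
\end{tabular}
\end{table}

\section{Study of the Basic Dynamics}

We use two elementary facts throughout. If $r_q<r_p$, then $q$ is useful to $p$. If $A_p\ne A_q$, then at least one of $p,q$ is useful to the other. Also, the seeder alone would serve a leecher in mean time at most $1/\phi$, so
\begin{equation}\label{eq:poisson}
N_t\le_{\rm st}\mathrm{Poisson}(\rho/\phi).
\end{equation}

Different leechers never step simultaneously. So if their rates are bounded from below or above while some condition holds, we may compare their steps with independent Poisson clocks until the condition fails. All binomial and Poisson tail bounds below are applied to such clocks.

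\subsection{Rare Transitions}

An outcome is reached \emph{at cost $x$} if its conditional probability, given the past, is at least $e^{-x}$. Costs of consecutive stages add up. We bound costs by controlling the system in two ways.

\emph{Forcing.} If $N=O(\rho)$, the total event rate is $O(n^5)$. With probability at least $n^{-O(1)}$, the next event then occurs within time $n^{-6}$ and is a prescribed one. It can be a ring of a given link, an arrival, or an arrival \emph{near the seeder}, meaning within distance $n^{-6}$. We charge $O(\ell)$ for conditioning on this. The time taken by forced events will be negligible.

\emph{Switching off.} We may remove the arrivals, a link, or part of the rate of a link. We charge the time integral of the removed rate.

The likelihood of a trajectory in the true system is at least $e^{-\text{charge}}$ times its likelihood in the controlled one. Hence, if the controlled system reaches an outcome with charge at most $x$ with probability at least $1/4$, the cost is at most $x+2$.

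\begin{lem}\label{lem:occ}
Let $\mathcal B$ be a set of states and $t_0<T_0$. Suppose that, whenever the state is in $\mathcal B$ at time $t$, staying outside $\mathcal B$ throughout $[t+t_0,t+T_0]$ has cost at most $x$. Then the long-run expected fraction of time spent in $\mathcal B$ is at most $e^xt_0/T_0$.
\end{lem}
\begin{IEEEproof}
Mark $t$ if the state is in $\mathcal B$ at $t$ and outside $\mathcal B$ throughout $[t+t_0,t+T_0]$. Two marked times differ by less than $t_0$ or by more than $T_0$. So the marked times in an interval of length $T_0$ have measure at most $t_0$. Take expectations.
\end{IEEEproof}

\subsection{Large Classes}

The next two lemmas hold with or without arrivals, starting from any stopping time. They show that only a one-club can block the system for long.

\begin{lem}\label{lem:break}
Consider a class with $b\ge20/\phi$ members and collection $A$, where $|A|\le K-2$. Let $\sigma$ be the time until $\lceil\phi b/20\rceil$ of these members have made a step. Let $u_t$ be the number of peers, seeder included, whose collection is not contained in $A$. Then
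\[
\E\int_0^\sigma K\max(b,u_t)\,dt\le\frac4\phi\ln b .
\]
\end{lem}
\begin{IEEEproof}
Let $a$ count the members that have made a step and are still present. Before $\sigma$ we have $a+1\le\min(u,\phi b/10)$. A first step does not cause a departure, so $a$ increases at rate at least $0.95\phi bKu$. It decreases at rate at most $aKu$. The drift of $\ln(a+1)$ is therefore at least
\[
Ku\Big(\frac{0.95\phi b}{2(a+1)}-1\Big)\ge\frac{\phi Kub}{4(a+1)}\ge\frac{\phi K}4\max(b,u).
\]
Since $\ln(a+1)\le\ln b$ up to time $\sigma$, the claim follows.
\end{IEEEproof}

\begin{lem}\label{lem:halve}
Start with $N_0$ leechers, where $n/2\le N_0=O(\rho)$. Run until $N\le N_0/2$ or $N_0$ new leechers have arrived. The expected total time during which every one-club has fewer than $N_0/4$ members is $O(\ell/N_0)$.
\end{lem}
\begin{IEEEproof}
At most $2KN_0$ steps occur. If every class has fewer than $N_0/4$ members, at least $N_0^2/16$ unordered pairs have different collections. Steps then occur at rate at least $\phi KN_0^2/16$, so the expected time in such states is $O(1/N_0)$.

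Cover the remaining time by disjoint episodes. An episode starts when a class with $r\ge2$ has at least $N_0/4$ members, and lasts for the time $\sigma$ of Lemma~\ref{lem:break}. Its expected length is $O(\ell/(KN_0))$. A completed episode contains at least $\phi N_0/80$ steps, so there are $O(K)$ episodes.
\end{IEEEproof}

\section{Too Few Chunks}\label{sec:low}

\begin{thm}[Lower bound]\label{thm:low}
If $N_f\to\infty$ and $K=o(\sqrt{N_f}/\ln^2N_f)$, then, uniformly over all policies,
\[
\underline W\ge(1-o(1))\frac F{KU}=(1-o(1))\frac\gamma U\,\frac{N_f}K\,W_f .
\]
\end{thm}

Call a chunk \emph{scarce} if it has fewer than $n/K$ holders. We first bound the cost of making a chunk scarce, and then show that this leads to a very persistent one-club. In this section $K=o(\sqrt n)$.

\subsection{Removing the Geometry}

\begin{lem}\label{lem:gather}
From any state with $N\le\rho$, one reaches within time $1$, at cost $O(n\ell^2)$, a state in which either some chunk is scarce, or $N\le n/2$ and all leechers are near the seeder.
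\end{lem}
\begin{IEEEproof}
Switch off all arrivals except forced ones, and stop as soon as a chunk is scarce. Until then, the members of a one-club each leave at rate at least $\phi n$. With Lemma~\ref{lem:halve}, halving a population $N_0\ge n/2$ takes expected time $O(\ell/N_0+1/n)$. So we reach $N\le n/2$ in expected time $O(\ell/n)$. Call the leechers then present \emph{old}.

We now perform rounds. In each, force $\lceil n\rceil$ arrivals near the seeder and wait until $N\le n/2$ again. A round has expected length $O(\ell/n)$ and expected charge $O(n\ell)$, and $N\le2n$ throughout.

Fix an old leecher $p$, and let $v,v'$ be the values of $(r_p-1)^+$ at the start and end of a round. If $j$ leechers have $r_q<r_p$, then they step at total rate at most $2Knj$, while $(r_p-1)^+$ decreases at rate at least $\phi Kj$. In a completed round at least $n/2$ of the new leechers leave, and each of them makes at least $v'$ steps while $r_q<r_p$. Hence
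\[
\E(v-v')\ge\frac\phi{2n}\cdot\frac n2\,\E[v';\text{round completed}].
\]
So $\E[v';\text{round completed}]\le v/(1+\phi/4)$. After $O(\ell)$ rounds, w.h.p.\ either we have stopped or every old leecher has $r_p\le1$. In the second case, at most $n/2$ forced seeder rings remove the old leechers. Markov's inequality bounds the total time and charge.
\end{IEEEproof}

\subsection{Draining the Swarm}

The next lemma is the main step.

\begin{lem}\label{lem:drain}
From a state with $N\le n/2$ and all leechers near the seeder, one reaches a state with a scarce chunk within time $1$, at cost $O(n^{3/2}\ell^2/K)$.
\end{lem}
\begin{IEEEproof}
Force $\lceil n\rceil$ arrivals near the seeder and then switch off arrivals. All link rates now differ by $O(Kn^{-6})$. Trim them to their minimum, which removes a total rate $o(1)$. After changing the time unit by a bounded factor, all links have rate $K$, and Lemma~\ref{lem:break} applies with $\phi=1$. Put
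\[
s=n^{3/4},\qquad H=n^{1/4},\qquad\theta=1-1/H .
\]
Let $\tau$ be the first time that $N\le s$ or some chunk is scarce.

\emph{Step 1: a potential.} Let $g(x)=\min(x/s^2,1/x)$ and
\[
B_k=\sum_p\theta^{(k-r_p)^+}\quad(k\ge1),\qquad\Psi=\sum_{k\ge1}g(B_k).
\]
Thus $B_k$ is a smoothed count of the leechers that lack at least $k$ chunks. It is nonincreasing in time, $B_1=N$, and $\theta B_k\le B_{k+1}\le B_k$. For $k\ge K$ we have $B_k\le2n\theta^{k-K}$. Initially $B_k\ge n$ for $k\le K$, so
\[
\Psi_0\le K/n+O(H\ell/s)=O(\ell/\sqrt n).
\]

Before $\tau$, let $\kappa$ be the last index with $B_\kappa>s$. Then $\kappa\le K+H\ell$. Let $a_k$ be the slope of the chord of $g$ between $B_{k+1}$ and $B_k$, or its derivative if these points coincide. So $a_k=-1/(B_kB_{k+1})$ for $k<\kappa$ and $a_k=s^{-2}$ for $k>\kappa$.

Lowering $r_p$ by one lowers $B_k$ by $\delta_k(r_p)$, where $\delta_k(r)=(1-\theta)\theta^{k-r}\mathbf 1_{k\ge r}$. Define $w(r)=\sum_ka_k\delta_k(r)$. Since $\sum_p\delta_k(r_p)=B_k-B_{k+1}$, telescoping gives
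\begin{equation}\label{eq:sumw}
\sum_pw(r_p)=g(N)=1/N .
\end{equation}

A step of $p$ lowers $\Psi$ by at least $w(r_p)-2\delta_\kappa(r_p)/s^2$, if we momentarily keep a finished leecher in the sums. Indeed, $g(B_k)$ falls by at least $a_k\delta_k$ for $k<\kappa$, because $B_k-\delta_k\ge B_{k+1}$. It falls by exactly $a_k\delta_k$ for $k>\kappa$. For $k=\kappa$ we use that $g$ is $s^{-2}$-Lipschitz.

While $\kappa=k$, we have $s<B_k\le s/\theta$. So the amounts $\delta_\kappa(r_p)$ add up to $O(s/H)$ for each value of $\kappa$, and the error terms add up to $O((K+H\ell)/(sH))=O(1/\sqrt n)$.

Deleting a finished leecher lowers $B_k$ by $\theta^k$. As $g$ is unimodal with maximum $1/s$, all deletions together raise $g(B_k)$ by at most $\min(1/s,2n\theta^k/s^2)$. The sum over $k$ is $O(H\ell/s)$. Therefore, on every trajectory,
\begin{equation}\label{eq:path}
\Psi_\tau+\sum_{\text{steps up to }\tau}w(r_p)\le O(\ell/\sqrt n),
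\end{equation}
where $w(r_p)$ is evaluated just before the step.

\emph{Step 2: weights.} Let $X=\#\{p:r_p>\kappa\}$ and $Y=B_\kappa-X$, so that $X+\theta Y=B_{\kappa+1}\le s<X+Y$. Set
\[
z(k)=\frac1s\ \ (k>\kappa),\qquad z(k)=\theta^{\kappa-k}\,\frac{s-X}{sY}\ \ (k\le\kappa).
\]
Then $\sum_pz(r_p)=1$ and $\theta/s\le z(\kappa)<1/s$. Equivalently, $z(k)=\min(1/s,c\,\theta^{-k})$, where $c$ is the unique number that makes the total weight $1$. So $z(k)$ is nondecreasing both in $k$ and in time, and
\begin{equation}\label{eq:z}
z(r)\ge\theta^{(k-r)^+}z(k).
\end{equation}
Summing over the leechers gives $B_k\le1/z(k)$.

We claim that $w(k)\le z(k)^2$ for all $k$. Equality holds for $k>\kappa$. Next, $w(\kappa)=(1/B_\kappa-X/s^2)/Y$, and so
\[
z(\kappa)^2-w(\kappa)=\frac{X(B_\kappa-s)^2}{s^2Y^2B_\kappa}\ge0 .
\]
For $k<\kappa$ we have $a_k\le-z(k)z(k+1)=-\theta z(k+1)^2$. Downward induction gives
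\[
w(k)=(1-\theta)a_k+\theta w(k+1)\le\theta^2z(k+1)^2=z(k)^2 .
\]

\emph{Step 3: drift.} Let $v_p$ be the number of other leechers $q$ with $A_q\subseteq A_p$. Each of them has $z(r_q)\ge z(r_p)$. Counting the seeder, $p$ steps at rate $K(N-v_p)$. Let $\zeta$ be the largest total weight of a class. Strict inclusion is antisymmetric, so
\[
\sum_pv_pw(r_p)\le\sum_{p,q:\,A_q\subseteq A_p}z(r_p)z(r_q)\le\frac{1+\zeta}2 .
\]
By \eqref{eq:sumw}, $\sum_p(N-v_p)w(r_p)\ge(1-\zeta)/2$. Taking expectations in \eqref{eq:path} yields
\begin{equation}\label{eq:drift}
\E\Psi_\tau+\frac K2\,\E\int_0^\tau(1-\zeta)\,dt=O(\ell/\sqrt n).
\end{equation}

\emph{Step 4: heavy classes.} Call a class \emph{heavy} if its weight exceeds $0.999$. By \eqref{eq:drift}, the time $S$ before $\tau$ with no heavy class satisfies $\E S=O(\ell/(K\sqrt n))$.

A heavy one-club has at least $0.999N$ members, since they have the smallest weight. Each leaves at rate at least $n$, so $\ln N$ has drift at most $-0.999n$. The expected time with a heavy one-club is thus $O(\ell/n)$.

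Cover the remaining time by disjoint episodes. An episode starts when a class with $r=k\ge2$ is heavy. Let $b\ge0.999s$ be its size and $N'$ the population at that moment. The episode ends at the time $\sigma$ of Lemma~\ref{lem:break}, at $\tau$, or when $N\le N'/2$, whichever comes first. Probabilities and expectations for one episode are conditional on its start.

At the start at most $2b$ leechers have $r\ge k$, because each weighs at least $z(k)$. This number cannot increase, so $N\le u+2b$ throughout. Lemma~\ref{lem:break} gives
\begin{equation}\label{eq:episode}
\E\int_{\rm episode}KN\,dt=O(\ell),\qquad\E[\text{length}]=O\Big(\frac\ell{KN'}\Big).
\end{equation}

Call the episode \emph{exceptional} if $k\le H+1$, or if it ends by $\tau$ or by halving. An episode that ends at $\sigma$ multiplies $\#\{p:r_p\ge k\}$ by at most $39/40$. So there are $O(H\ell)$ exceptional episodes on every trajectory.

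By \eqref{eq:episode} and Markov's inequality, with probability at least $1/2$ the $b$ members make at most $Hb/100$ steps in the episode. Suppose that this happens and that the episode is not exceptional. Once $b/40$ members have made a step, at least $0.015b$ of those are present with $r\ge k-H$. By \eqref{eq:z}, monotonicity in time and $\theta^H\ge1/4$, their total weight exceeds $0.003$. The members that have made no step still weigh more than $0.9$. So no class is heavy during the rest of the episode, in which at least $b/50$ more members make a step.

The members step at total rate at most $KN'b$. If $S'$ is the part of $S$ inside the episode, we obtain
\[
KN'b\,\E S'\ge\frac b{50}\Big(\frac12-\P(\text{exceptional})\Big).
\]
Since $N'>s$, this gives
\[
\frac1{KN'}\le100\,\E S'+\frac{2\,\P(\text{exceptional})}{Ks}.
\]
Insert this in \eqref{eq:episode}, sum over the episodes, and add the two other kinds of time:
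\[
\E\tau=O(\ell)\Big(\E S+\frac{H\ell}{Ks}\Big)+O\Big(\frac\ell n\Big)=O\Big(\frac{\ell^2}{K\sqrt n}\Big).
\]

\emph{Step 5: conclusion.} With probability at least $1/2$, both $\tau=O(\ell^2/(K\sqrt n))$ and $\Psi_\tau=O(\ell/\sqrt n)$. The charge for the missing arrivals is then $O(\rho\tau)=O(n^{3/2}\ell^2/K)$. If no chunk is scarce at $\tau$, then $N\le s$, and so
\[
\sum_pr_p\le\sum_kB_k=s^2\Psi_\tau=O(n\ell).
\]
That many forced seeder rings remove all leechers, for a further charge $O(n\ell^2)$.
\end{IEEEproof}

\subsection{The One-Club Trap}\label{sec:trap}

\begin{lem}\label{lem:trap}
Fix $0<\eps<\phi/100$ and let $T_0=\exp(\eps^2\rho/(2K^2))$. From a state with $N=O(\rho)$ and a scarce chunk, one obtains at cost $O(n\ell)$ that $N\ge(1-5\eps)m_*$ throughout $[t_0,T_0]$. Here $t_0$ depends only on $\eps$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: forming the club.} Remove the holders of the scarce chunk with at most $n$ forced seeder rings, and force $\lceil n\rceil$ arrivals. Force one leecher to collect all chunks held by the others, and then to download from the seeder until it has $K-1$ chunks. The chunk it lacks, which we call \emph{rare}, has no holder.

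Switch off the arrivals and the seeder, so that $N$ stays constant. If $b$ leechers attain the maximum of $r$ and this maximum is at least $2$, then the other $N-b\ge1$ leechers are useful to them. The maximum therefore falls within expected time
\[
\sum_{b=1}^{N-1}\frac1{\phi Kb(N-b)}=O\Big(\frac\ell{KN}\Big).
\]
After expected time $O(\ell/N)$ all leechers form a single one-club. The expected charge is $(\rho+KN)O(\ell/N)=O(n\ell)$. Restart the clock at that moment.

\emph{Step 2: growth.} Let $m$ be the size of this club and $h$ the number of holders of the rare chunk. The other $y$ leechers are \emph{young}. Until $t_1=K^{-1}\ln(1/\eps)$, switch off only the links from the seeder to young leechers. After $t_1$, use no control.

As long as $m\ge n/2$, each young leecher steps at rate at least $\phi Kn/2$. So $y$ is dominated by an initially empty $M/G/\infty$ queue $\tilde y$, whose marginals are Poisson with mean at most $2n/\phi$. Put $y_0=\eps m_*/(4K)$, and note that $y_0/n\to\infty$. A union bound over the arrivals gives
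\[
\P\Big(\sup_{t\le T_0}\tilde y_t>y_0\Big)\le\rho T_0e^{-y_0}=o(1).
\]

Before $t_1$ there is no holder, and each leecher leaves at rate at most $K$. So w.h.p.\ at least $n/2$ initial members stay until time $0.1/K$. Moreover, $m+y$ dominates an $M/M/\infty$ queue with arrival rate $\rho$ and service rate $K$. By its law of large numbers, w.h.p.\ $m+y\ge m_*/20$ on $[0.1/K,t_1]$ and $m+y\ge(1-2\eps)m_*$ at $t_1$. On these events $m$ stays at least $n/2$ up to $t_1$. The charge is then at most $K\int_0^{t_1}\tilde y\,dt$, whose mean is $O(n\ln(1/\eps))$.

\emph{Step 3: persistence.} Define
\[
V=m+y-2\sum_{\text{holders }p}r_p\le N .
\]
Run from $t_1$ until $V<(1-5\eps)m_*$ or $y>y_0$. Before that time $m\ge m_*/2$, so the domination by $\tilde y$ continues, and $Ky\le\eps m/2$.

Let $\Sigma\ge\phi hm$ be the sum of $f_{pq}$ over holders $p$ and club members $q$. The jumps of $V$ are:
\begin{itemize}
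\item $+1$ at rate $\rho$, by an arrival;
\item $-1$ at rate at most $K(m+\Sigma)$, when a member leaves;
\item $+2$ at rate at least $K\Sigma$, when a holder steps;
\item a loss of at most $2K$, at rate at most $K(1+h)y$, when a young leecher gets the rare chunk.
\end{itemize}
Let $\alpha=\eps/K$. The drift of $e^{-\alpha V}$, divided by $\alpha e^{-\alpha V}$, is at most
\begin{align*}
&-(1-\eps)\rho+(1+\eps)K(m+\Sigma)\\
&\qquad-2(1-\eps)K\Sigma+3K^2(1+h)y\\
&\le-(1-\eps)\rho+Km\,(1+3\eps-\phi h/2).
\end{align*}
This is nonpositive if $h\ge3/\phi$ or $m\le(1-4\eps)m_*$. Otherwise $V\ge m-6K/\phi$, and the drift of $e^{-\alpha V}$ is at most
\[
2\eps e^{6\eps/\phi}\,me^{-\alpha m}\le m_*e^{-\alpha(1-4\eps)m_*},
\]
because $\alpha m_*\to\infty$. By optional stopping, the probability that $V$ ends the run before $T_0$ is at most $(1+m_*T_0)e^{-\alpha\eps m_*}$. This is $o(1)$, since $\alpha\eps m_*=\eps^2\rho/K^2$.
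\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
Apply Lemma~\ref{lem:occ} to $\mathcal B=\{N<(1-5\eps)m_*\}$. By Lemmas~\ref{lem:gather}--\ref{lem:trap}, the long-run fraction of time in $\mathcal B$ is at most
\[
\exp\Big(O\Big(\frac{n^{3/2}\ell^2}K\Big)-\frac{\eps^2n^2}{2K^2}\Big).
\]
This is $o(1)$ when $K=o(\sqrt n/\ell^2)$. So $\underline W\ge(1-5\eps-o(1))/K$, and $\eps$ is arbitrarily small.
\end{IEEEproof}

\begin{rem}
The theorem concerns long-run averages. The proof allows an exponentially long wait before the trap is entered, so a simulation may well show only the healthy regime.
\end{rem}

\section{Enough Chunks}

\subsection{The Keeper Policy}

Number the chunks modulo $K$, and give the $j$-th arriving leecher the \emph{label} $j\bmod K$. The seeder has no label. When a useful link $q\to p$ rings, consider the labels of $p$ and $q$. If one of them lies in $A_q\setminus A_p$, send it; if both do, toss a fair coin. Otherwise send any useful chunk, for instance the rarest.

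Let $\gamma_*$ be the minimum of $\iint f(d(x,y))\,\nu(dx)\,\nu(dy)$ over probability measures $\nu$ on $D$. Then $\phi U\le\gamma_*\le\gamma$. If the kernel $f(d(x,y))$ is positive definite, and in particular if $f$ is constant, its Fourier expansion shows that $\gamma_*=\gamma$.

\begin{thm}[Upper bound]\label{thm:up}
If $N_f\to\infty$ and $\sqrt{N_f}\ln^4N_f\le K\le N_f/\ln^8N_f$, the keeper policy satisfies
\[
\overline W\le\Big(1+O\Big(\frac1{\ln N_f}\Big)\Big)\sqrt{\frac\gamma{\gamma_*}}\;W_f .
\]
\end{thm}

For the rest of this section, $K\ge\sqrt n\,\ell^4$ and $K=O(n/\ell^8)$. A \emph{keeper} of chunk $i$ is a holder of $i$ with label $i$. The policy has two properties.

\emph{Push.} If $i$ has $a$ keepers, every leecher that lacks $i$ gets it at rate at least $\phi Ka/2$.

\emph{Pull.} If $i$ has $h$ holders, every leecher with label $i$ that lacks it gets it at rate at least $\phi Kh/2$.

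\subsection{Dissolving the Club}

\begin{lem}\label{lem:reduce}
From any state with $N\le2\rho/\phi$, one reaches $N\le n\ell$ within time $O(\ell)$, at cost $O(K\ell^2+\rho\ell/K^2)$.
\end{lem}
\begin{IEEEproof}
We describe one stage, starting from $N_0>n\ell$ leechers. Run until $N\le N_0/2$, a one-club has at least $N_0/4$ members, or $N_0$ leechers have arrived. By Lemma~\ref{lem:halve} this takes expected time $O(\ell/N_0)$. The expected number of arrivals is $O(\rho\ell/N_0)=O(N_0/\ell)$. So w.h.p.\ the run takes time at most $1$ and sees $o(N_0)$ arrivals. If $N\le N_0/2$, the stage is over. Otherwise let $i$ be the chunk that the club lacks.

If $N_0\ge200m_*/\phi$, wait for a time $1/K$. The seeder releases each member with probability at least $\phi/2$. W.h.p.\ there are at most $2m_*\le\phi N_0/100$ arrivals.

If $N_0<200m_*/\phi$, force at most $K$ arrivals to obtain a new leecher with label $i$. A forced seeder ring gives it $i$. Force $\lceil N_0/K\rceil$ more arrivals, and a ring from that leecher to each of them. Their collections are now $\{i\}$. Wait for a time $1/(8N_0)$. W.h.p.\ there are $o(N_0)$ arrivals, forced ones included, so $N\le2N_0$. The number of rings received by each new holder is then dominated by $\mathrm{Poisson}(K/4)$, and w.h.p.\ none of them leaves. Meanwhile each club member leaves at rate at least $\phi N_0$, hence with probability at least $\phi/9$.

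In both cases, w.h.p.\ at least $\phi N_0/40$ members leave, and the stage ends with $N\le(1-\phi/100)N_0$. So $O(\ell)$ stages suffice. A stage costs $O((K+N_0/K)\ell)$ in the second case and $O(1)$ otherwise. The values of $N_0$ in the second case sum to $O(m_*)$, which gives the bound.
\end{IEEEproof}

\subsection{Keeping All Chunks Available}

Let $L=\lceil\ell^4\rceil$, and let $c_1>0$ be a small enough constant. A state is \emph{healthy} if
\begin{itemize}
\item[(a)] every chunk has at least $c_1n/\ell^3$ holders;
\item[(b)] for every set of $L$ chunks, at most $2n/\ell$ leechers have no chunk in the set.
\end{itemize}
In a healthy state, all but $2n/\ell$ leechers are useful to any given leecher with $r\ge L$. Every leecher steps at rate at least $\phi c_1Kn/\ell^3$.

\begin{lem}\label{lem:healthy}
There is $c>0$ such that, from any state with $N\le n\ell$, one obtains at cost $O(K\ell)$ that the state is healthy throughout $[1,\exp(cn/\ell^5)]$.
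\end{lem}
\begin{IEEEproof}
Force $K$ arrivals and one seeder ring for each. This creates a keeper of every chunk and leaves $N\le2n\ell$. From then on use no control. The estimates below apply until $N$ first exceeds $3n\ell$, and Step~4 shows that this does not happen. The constant $c$ may change from line to line.

\emph{Step 1: cohorts.} Divide time into slots $0,1,\dots$ of length $\Delta=1/(36n\ell)$. Except with probability $e^{-cn/\ell}$, a slot has between $\rho\Delta/2$ and $2\rho\Delta$ arrivals. Let $x=\lfloor\rho\Delta/(8K)\rfloor$, so that
\[
xK=\Theta(n/\ell),\qquad xK\Delta=\Theta(\ell^{-2}).
\]
\emph{Cohort} $j$ consists of the first $4xK$ arrivals of slot $j$. It contains $4x$ leechers with each label.

The number of rings that a leecher receives in time $3\Delta$ is dominated by $\mathrm{Poisson}(K/4)$. It reaches $K-1$ with probability at most $e^{-K/2}$. So for any integer $a\ge1$, except with probability $n^ae^{-Ka/2}$, fewer than $a$ members of cohort $j$ leave before the end of slot $j+2$. Likewise, w.h.p.\ all the forced keepers stay through slot $2$.

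\emph{Step 2: renewal of keepers.} Let $j\ge1$ and $a\in\{1,x\}$. We claim that the following implication fails with probability at most $\exp(-cKa/\ell^4)$. If every chunk has at least $a$ keepers throughout slot $j$, then every chunk has $\Omega(Ka/\ell^2)$ holders throughout slot $j+1$ and at least $x$ keepers throughout slot $j+2$.

Fix a chunk $i$. By Push, the number of members of cohort $j-1$ that have received $i$ by the end of slot $j$ dominates a binomial variable with parameters $4xK$ and $\phi Ka\Delta/4$. Its mean is $\Theta(Ka/\ell^2)$. It exceeds half its mean except with probability $e^{-cKa/\ell^2}$. After discarding fewer than $a$ early departures, $h=\Theta(Ka/\ell^2)$ holders remain throughout slot $j+1$.

By Pull, each member of cohort $j$ with label $i$ misses it during slot $j+1$ with probability at most $e^{-\phi Kh\Delta/2}$. The probability that $2x$ of them do so is at most $2^{4x}e^{-\phi xKh\Delta}$. Here $xKh\Delta=\Theta(Ka/\ell^4)$, which is much larger than $x$ because $K^2\ge n\ell^8$. After early departures, at least $2x-a\ge x$ keepers remain throughout slot $j+2$. A union bound over $i$ proves the claim.

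Apply the claim with $a=1$ to slots $1$ and $2$, and with $a=x$ to all later slots. Apart from one event of probability $o(1)$, and one of probability $e^{-cn/\ell^5}$ per slot, every chunk has at least $x$ keepers from slot $3$ on, and (a) holds from slot $4$ on.

\emph{Step 3: property (b).} Consider a slot $j\ge3$ and a set of $L$ chunks. By Push, a leecher with none of them gets one at rate at least $\phi LKx/2$. It fails to do so during the whole slot with probability at most $e^{-c\ell^2}$. The probability that, for some set, $\lceil n/\ell\rceil$ of the leechers present at the start of the slot fail is at most
\[
K^L\big(3n\ell\,e^{-c\ell^2}\big)^{n/\ell}\le e^{-n}.
\]
Two slots bring at most $4\rho\Delta\le n/\ell$ arrivals. So (b) holds throughout slot $j+1$.

\emph{Step 4: population.} While the state is healthy and $N\ge2n\ell$, the time a leecher needs to finish is dominated by a sum of exponential variables with total mean at most
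\[
\frac1{\phi n\ell}+\frac{L\ell^3}{\phi c_1Kn}\le\frac{72\Delta}\phi .
\]
Suppose that these conditions hold for $J=\lceil720/\phi\rceil$ consecutive slots. By Markov's inequality, each dominating variable exceeds $J\Delta$ with probability at most $1/10$. So, except with probability $e^{-cn}$, at most $n\ell$ of the initial leechers remain. Only $O(n/\ell)$ have arrived, which contradicts $N\ge2n\ell$.

Thus every $J$ consecutive healthy slots contain a time with $N<2n\ell$. Since $N\le2n\ell$ at the start of slot $0$, we always have $N\le2n\ell+O(n/\ell)<3n\ell$.

A union bound over the slots up to time $\exp(cn/\ell^5)$, with $c$ small, completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
Let $\mathcal B$ be the set of unhealthy states with $N\le2\rho/\phi$. The total cost in Lemmas~\ref{lem:reduce} and~\ref{lem:healthy} is $O(n/\ell^6)$. By Lemma~\ref{lem:occ} and \eqref{eq:poisson}, the long-run fraction of unhealthy time is at most $\exp(-\Omega(n/\ell^5))$. By \eqref{eq:poisson} and the Cauchy--Schwarz inequality, unhealthy states contribute $o(1)$ to the long-run mean population.

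Write $\langle G\rangle=T^{-1}\int_0^T\E[G_t;\text{healthy at }t]\,dt$. Let $N'$ and $N''$ count the leechers with $r\ge L$ and $r<L$. In a healthy state, the first group steps at total rate at least
\[
K\Big(\sum_{p,q:\,r_p,r_q\ge L}f_{pq}-\frac{2nN'}\ell\Big)\ge K\gamma_*N'(N'-n_1),
\]
where $n_1=2n/(\gamma_*\ell)$. The sum includes $p=q$, since (b) counts $p$ among the leechers that are not useful to $p$.

Each leecher makes at most $K$ steps, and $\rho T$ leechers arrive on average by time $T$. Hence $\gamma_*\langle((N'-n_1)^+)^2\rangle\le\rho$, which gives
\[
\langle N'\rangle\le n/\sqrt{\gamma_*}+n_1 .
\]
Each leecher makes fewer than $L$ steps in the second group, so $(\phi c_1Kn/\ell^3)\langle N''\rangle\le\rho L$. Thus $\langle N''\rangle=O(n\ell^7/K)=o(n/\ell)$. Dividing by $\rho$ gives $\overline W\le(1+O(1/\ell))/(n\sqrt{\gamma_*})$, while $W_f=1/(n\sqrt\gamma)$.
\end{IEEEproof}

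\section{Extension to Network Coding}

Let each collection be a subspace of a $K$-dimensional vector space over a finite field, and let $r_p$ be its codimension. When a useful link $q\to p$ rings, the policy adds to $A_p$ a vector of $A_q\setminus A_p$.

\begin{thm}[Coding does not lower the threshold]
Theorem~\ref{thm:low} holds for all such policies.
\end{thm}
\begin{IEEEproof}
In Section~\ref{sec:low}, replace a scarce or rare chunk by a hyperplane, whose holders are the leechers with collections not contained in it. Replace unions of collections by their span. A step still lowers $r_p$ by one, and the two elementary facts on usefulness still hold. The collection of a one-club is a hyperplane. Its members are useful to every other leecher, and the peers useful to them are exactly the holders and the seeder. Only these can create a new holder. The proofs of Lemmas~\ref{lem:break}--\ref{lem:trap} use no other property of collections.
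\end{IEEEproof}

\section{Conclusion}

For a link-limited swarm, the least number of chunks that allows a long-run latency of the fluid order is, up to logarithmic factors,
\[
K\approx\sqrt{N_f}=\Big(\frac{\lambda F}\gamma\Big)^{1/4}.
\]
Below this scale no choice of chunks and no linear code avoids a latency of order at least $F/(KU)$. Slightly above it, cyclic labels are enough.

The law was proved under four conditions: (1) the overlay is a full mesh with one permanent seeder; (2) rates are a fixed positive Lipschitz function of distance; (3) transfer times are exponential; (4) peers leave on completion and never decline a useful transfer. It does not cover a range smaller than the domain or the unbounded rate $C/r$ of~\cite{bmnv}. We also leave open the exact logarithmic factor, the range $K>N_f/\ln^8N_f$, and whether rarest first alone attains the threshold.

\begin{thebibliography}{99}
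\bibitem{bmnv} F.~Baccelli, F.~Mathieu, I.~Norros, and R.~Varloot, ``Can P2P networks be super-scalable?'' in \emph{Proc. IEEE INFOCOM}, 2013. arXiv:1304.6489.
\bibitem{bmn11} F.~Baccelli, F.~Mathieu, and I.~Norros, ``Spatial interactions of peers and performance of file sharing systems,'' arXiv:1108.4129, 2011.
\bibitem{bmn17} F.~Baccelli, F.~Mathieu, and I.~Norros, ``Mutual service processes in Euclidean spaces: existence and ergodicity,'' \emph{Queueing Systems}, vol.~86, 2017.
\bibitem{mr} F.~Mathieu and J.~Reynier, ``Missing piece issue and upload strategies in flashcrowds and P2P-assisted filesharing,'' in \emph{Proc. AICT-ICIW}, 2006.
\bibitem{hz} B.~Hajek and J.~Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol.~1, 2011. arXiv:1002.3493.
\bibitem{nre} I.~Norros, H.~Reittu, and T.~Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, vol.~67, 2011. arXiv:0910.5577.
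\bibitem{slmt} E.~de Souza e Silva, R.~M.~M.~Le\~ao, D.~S.~Menasch\'e, and D.~Towsley, ``On the scalability of P2P swarming systems,'' \emph{Computer Networks}, vol.~151, 2019.
\bibitem{zh} J.~Zhu and B.~Hajek, ``Stability of a peer-to-peer communication system,'' arXiv:1110.2753, 2011.
\bibitem{oan} B.~O\u{g}uz, V.~Anantharam, and I.~Norros, ``Stable, scalable, decentralized P2P file sharing with non-altruistic peers,'' arXiv:1107.3166, 2011.
\bibitem{bw} O.~Bilgen and A.~B.~Wagner, ``A new stable peer-to-peer protocol with non-persistent peers,'' arXiv:1708.09087, 2017.
\bibitem{rps} V.~Reddyvari, P.~Parag, and S.~Shakkottai, ``Mode-suppression: a simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
\bibitem{men} D.~S.~Menasch\'e \emph{et al.}, ``Estimating self-sustainability in peer-to-peer swarming systems,'' arXiv:1004.0395, 2010.
\bibitem{fw} M.~I.~Freidlin and A.~D.~Wentzell, \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
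\bibitem{mv} L.~Massouli\'e and M.~Vojnovi\'c, ``Coupon replication systems,'' \emph{IEEE/ACM Trans. Networking}, vol.~16, 2008.
\bibitem{shm} S.~Sanghavi, B.~Hajek, and L.~Massouli\'e, ``Gossiping with multiple messages,'' \emph{IEEE Trans. Information Theory}, vol.~53, 2007.
\end{thebibliography}

\end{document}
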